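\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[most]{tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\MMM}{\mathcal M}
\newcommand{\AAA}{\mathcal A}
\newcommand{\BBB}{\mathcal B}
\newcommand{\TTT}{\mathcal T}
\newcommand{\LLL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\operatorname*{\mathbb E}}
\newcommand{\Prior}{\operatorname{Prior}}
\newcommand{\SideInfo}{\operatorname{SideInfo}}
\newcommand{\Sim}{\operatorname{Sim}}
\newcommand{\gen}{\operatorname{gen}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\TV}{\operatorname{TV}}

\title{The Worst-Case Cost of Bayesian Extraction Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}

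\begin{document}
\maketitle

\begin{abstract}
\noindent Kaplan, Mansour, Nissim and Stemmer defined security against the extraction of records by attackers with arbitrary side-information. They showed that, under one particular prior, their notion escapes the fingerprinting lower bound for releasing $d$ marginals. We determine its cost under worst-case i.i.d.\ priors, for mechanisms that know the prior and are accurate on every input. For $\delta=d^{-2}$ and suitable constant values of the other parameters, marginals take $\tilde\Theta(d)$ records, quadratically \emph{more} than under differential privacy. If the population has min-entropy $H\geq C\log d$, for a large constant $C$, they take $\tilde\Theta(\sqrt{d/H})$ records.

Both lower bounds come from reductions for general finite tasks. Once blank records are allowed, safety under every prior (with small $\eps,\delta$) is equivalent to replicability. At high entropy and small $\delta$, safely solving two copies of a task, on records that carry an ignored payload, is possible only if the task can be solved with constant probability in one of two ways: with a weak form of perfect generalization, or while leaking $O(H)$ bits per record, up to logarithmic terms.
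\end{abstract}

\section{Introduction}

\citet{BUV14} used fingerprinting codes (FPC) \citep{Tardos03} to show that releasing the averages of $d$ binary attributes with differential privacy (DP) requires $\tilde\Omega(\sqrt d)$ records. Their attack recognizes a record that the attacker already holds. \citet{KMNS25} argued that this should not count as reconstruction. Building on \citet{Cohen25}, they defined \emph{Bayesian extraction safety}, which disregards an attack if the attacker knew too much about the record beforehand. They proved that under the Tardos prior, a noisy average is safe without any polynomial dependence on $d$.

That result concerns a single prior, under which every record has $\Omega(d)$ unpredictable bits. It leaves open how far the phenomenon reaches, and whether a mechanism that knows the prior can do better than adding noise.

\begin{tcolorbox}[boxrule=1pt]
\begin{center}
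Is preventing extraction easier than guaranteeing privacy under every prior?\\ Which tasks can be solved safely, and by what kind of mechanism?
\end{center}
\end{tcolorbox}

We show that it can be harder than guaranteeing privacy, and that for marginals its worst-case cost is governed by the entropy of a single record.

\subsection{The definition of extraction safety}

A \emph{population} is a distribution $D$ over a finite set of records. An \emph{i.i.d.\ prior} is a distribution $\Prior$ over populations, and the dataset is the multiset $S\leftarrow D^n$ for $D\leftarrow\Prior$. (The distribution called Nature by \citet{KMNS25} is then $D^n$.) The prior has \emph{min-entropy at least $H$} if $D(z)\le2^{-H}$ for every record $z$ and every $D$ in its support.

The attacker receives side-information $K\leftarrow\SideInfo(D,S)$, for a randomized function $\SideInfo$. Let $v$ be a uniformly random element of $S$. The \emph{surprisal} of a record $z$ is
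$h(z|\hat K,\hat S)=-\log\Pr[v=z\mid K=\hat K,\ S\setminus\{v\}=\hat S]$,
and $h(z|\hat S)$ is the same quantity without $K$.

\begin{definition}[{\citealp[Definition 4.4]{KMNS25}}]\label{def:safe}
A mechanism $\MMM$ is \emph{$(\eps,\delta,\xi)$-safe} under $\Prior$ if the following holds for every $\SideInfo$ and every attacker $\AAA$. Let $z\leftarrow\AAA(\MMM(S),K)$, and let $T$ be a fresh draw from the conditional distribution of $S$ given $(D,K)$. Then
\[
\Pr\Big[z\in S\ \text{ and }\ h(z|K,S\setminus\{z\})\geq\xi\cdot h(z|S\setminus\{z\})\Big]\le e^\eps\Pr[z\in T]+\delta .
\]
\end{definition}

We call the event on the left a \emph{win}, and $\Pr[z\in T]$ the \emph{baseline}. Throughout, $\xi\in(0,1)$.

\subsection{Warmup: Picking the dataset out of a lineup}

The surprisal condition was introduced to discard attacks in which $K$ lists two records and the release tells which one is in $S$. The following variant gets past the condition.

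\begin{example}
Half of the records are blanks, uniform in a public set of size about $n^{1/\xi}$. The mechanism may ignore them altogether. The side-information describes $W$ datasets, one real and the others fresh. For each of them it gives the non-blank records and a \emph{tip}. With probability $1/2$ the tip is a blank from that dataset, and otherwise it is a random blank. An attacker who recognizes the real dataset from the release outputs its tip.

This record lies in $S$ with probability about $1/2$, and in $T$ with probability about $1/(2W)$. Yet its surprisal remains about $\log n$. Indeed, an observer who is shown $n-1$ records of $S$, and does not find the tip among them, concludes that the tip was almost surely false.
\end{example}

So a safe mechanism must hide \emph{which sample} it received. Differential privacy only hides the replacement of one record.

\subsection{Our results: the cost depends on the entropy of a record}

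As in \citet{KMNS25}, a mechanism solves the \emph{marginals problem} if on every input in $(\{0,1\}^d)^n$, with probability at least $0.9$, it estimates all $d$ column averages to within $1/100$. We call $(n,d,H,\delta)$ \emph{feasible} if for every i.i.d.\ prior on $\{0,1\}^d$ of min-entropy at least $H$, some mechanism solves this problem and is $(\eps,\delta,\xi)$-safe. The mechanism may depend on the prior.

\begin{theorem}\label{thm:marg}
Fix $\eps>0$ and $\xi\in(0,1)$. There are constants $c,C>0$ such that for all $n,d\geq C$ and $0<\delta\le1/20$, the tuple $(n,d,H,\delta)$ is
\begin{enumerate}
\item feasible if $n\geq C\,d\log^3(d/\delta)$;
\item infeasible if $n\le c\,d$ and $\xi H+9\le\log(n/\delta)\le\xi d/2$;
\item feasible if $n\geq C\sqrt{d\log d/H}$ and $\xi H\geq2\log(2n/\delta)$;
\item infeasible if $n\le c\sqrt{d/((H+\log d)\log d)}$, $n$ is even, and $\delta\le n^{-2}$.
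\end{enumerate}
\end{theorem}

For $\delta=d^{-2}$, the required number of records is therefore $\tilde\Theta(d)$ when $H\le\frac2\xi\log d$, and $\tilde\Theta(\sqrt{d/H})$ when $\frac7\xi\log d\le H\le d$. In particular, the worst-case cost is polylogarithmic in the latter range only when $H\geq d/\mathrm{polylog}(d)$. Since DP is achievable with $\tilde O(\sqrt d)$ records, Item~2 also shows that \emph{DP does not imply Definition~\ref{def:safe}}, even for i.i.d.\ data.

The two lower bounds are instances of general reductions. A \emph{statistical task} assigns to every distribution on a finite set $X$ a set of valid outputs in a finite set $Y$. In its \emph{padded} version, a record is a pair $(x,\sigma)$, where $x\in X\cup\{\bot\}$ and $\sigma$ is a bit string called the \emph{salt}. The population is promised to produce $x=\bot$ (a \emph{blank}) with probability $1/2$, and validity refers to the distribution of $x$ given $x\ne\bot$. An algorithm is \emph{$\rho$-replicable} \citep{ILPS22} if, for every distribution, two runs on independent samples with the same coins disagree with probability at most $\rho$.

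\begin{theorem}\label{thm:rep}
Fix $\eps\geq0$ and $\xi\in(0,1)$, and let $\beta>0$. For every statistical task:
\begin{enumerate}
\item Suppose it has a $\rho$-replicable algorithm with $m$ samples and failure probability $\beta$. Then the padded task has a mechanism with $n=4m$ records and failure probability $\beta+e^{-n/8}$ that is $(0,2\rho+4e^{-n/8},\xi)$-safe under every i.i.d.\ prior.
\item Suppose that for every i.i.d.\ prior with $O(\log n)$-bit salts, the padded task has an $(\eps,\delta,\xi)$-safe mechanism with $n$ records and failure probability $\beta$ on average over that prior. Then the task has a $4(e^\eps-1+4\delta+o(1))$-replicable algorithm with $n$ samples and failure probability $2\beta$. The $o(1)$ term vanishes as $n\to\infty$, uniformly over tasks.
\end{enumerate}
\end{theorem}

At high entropy a second route opens. The \emph{record leakage} of a mechanism $\BBB$ is the maximum of $\log\sum_y\max_x\BBB(y|\hat U+x)$ over all inputs $\hat U$ with one row missing, where $\BBB(y|U)$ is the probability of output $y$ on input $U$. This is the maximal leakage \citep{IWK20} about one row given the others. On $n$ records of min-entropy $H$, record leakage $\xi H-\log(n/\delta)$ suffices for safety (Lemma~\ref{lem:leak}). Our third theorem is a converse for the two routes together.

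A \emph{sample task} $\TTT$ assigns a set $\TTT(U)\subseteq Y$ of valid outputs to every multiset $U$ of $m$ rows from $X$. In the \emph{doubled} task there are $2m$ records, each with a type in $\{1,2\}$, a row, and a payload. On every input with $m$ records of each type, the mechanism must output, with probability at least $0.9$, a pair $(y_1,y_2)$ where $y_t$ is valid for the rows of type $t$. Let $\BBB(y|D)=\E_{U\leftarrow D^m}\BBB(y|U)$, let $\Lambda=72e^\eps$, and define
\[
\gen(\BBB,D)=\E_{U\leftarrow D^m}\sum_{y\in\TTT(U)}\min\{\BBB(y|U),\ \Lambda\cdot\BBB(y|D)\}.
\]
This is the part of the success probability that can be simulated, up to a factor $\Lambda$, from the population alone. A lower bound on it is a weak form of perfect generalization \citep{CLNRW16}.

\begin{theorem}\label{thm:two}
Let $\TTT$ be a sample task with $m\geq3$, and let $\delta\le1/(1000m^{3/2})$. Suppose that for every payload length and every i.i.d.\ prior of min-entropy at least $H$, the doubled task has an $(\eps,\delta,\xi)$-safe mechanism. Then there is a single mechanism $\BBB$ on $m$ rows such that either
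\begin{enumerate}
\item $\gen(\BBB,D)\geq0.4$ for every $D$; or
\item for every $D$, it is valid on $U\leftarrow D^m$ with probability at least $0.4$, and its record leakage is at most
\begin{equation}\label{eq:budget}
\frac{\xi H+O(\eps+\log m+\log\log(|Y|+2))}{1-\xi}.
\end{equation}
\end{enumerate}
\end{theorem}

Our attackers are computationally unbounded, as Definition~\ref{def:safe} permits, and our hard priors are tailored to the sample size. Theorem~\ref{thm:two} uses exponentially long payloads and yields only a constant success probability. Theorem~\ref{thm:marg} uses nothing beyond the $d$ attributes.

\subsection{Restoring fingerprinting code attacks}

If the mechanism is fixed before the population, one can publish a codebook and test all of its rows for membership. \citet{LD26} develop this into a general reduction from membership inference to reconstruction. This approach fails against a mechanism that knows the prior, which can simply report the marginals of the published codebook. Hiding the codebook does not help either, because every record then has surprisal $\Omega(d)$.

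We get around this with a \emph{locked} prior. We keep a sparse random family of codebooks, so that all but one of the sampled rows determine the codebook up to about $2^{O(H)}$ possibilities. Each row then has little surprisal. A counting argument shows that knowing the family does not help the mechanism leak less. Finally, a lineup makes the baseline small.

\paragraph{Other related work.}
The connections between replicability, total variation stability and perfect generalization are due to \citet{Bun23} and \citet{KKMV23}. The nearly linear lower bound for replicable marginals is also due to \citet{Bun23}; our contribution in Item~2 is the reduction from extraction safety. \citet{KM11} showed that side-information that correlates records weakens DP. \citet{BCH22} and \citet{CBM26} study how well DP with a large budget prevents reconstruction. \citet{HSU25} study how much knowledge of the population is needed for membership inference.

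\section{Preliminaries}

\paragraph{Notations.} Logarithms are base 2 unless written $\ln$. When we index the elements of a multiset, the order is uniformly random. For distributions $P,Q$ we write $P\approx_{\eps,\delta}Q$ if $P(F)\le e^\eps Q(F)+\delta$ and $Q(F)\le e^\eps P(F)+\delta$ for all events $F$. Safety is preserved by post-processing the release. By Bayes' rule,
\begin{equation}\label{eq:bayes}
2^{-h(z|K,\hat S)}=\frac{\omega(z)}{\sum_{z'}\omega(z')},\qquad\text{where}\quad
\omega(z')=\E_D\Big[D(z')\prod_{x\in\hat S}D(x)\cdot\Pr[K\mid D,\hat S+z']\Big].
\end{equation}

\begin{fact}[Minimax; \citealp{Fan53}]\label{fact:minimax}
Consider a family of continuous concave functions on a compact convex set. If every finite convex combination of them has maximum at least $\gamma$, then at some point all of them are at least $\gamma$.
\end{fact}

\begin{fact}[Correlated sampling; \citealp{KT02}]\label{fact:corr}
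All distributions on a finite set can be sampled with common coins so that the samples from any $P$ and $Q$ differ with probability at most $2\TV(P,Q)$.
\end{fact}

\begin{fact}[\citealp{DR14}]\label{fact:gauss}
For $\eps,\delta\in(0,1)$, if $\|u-u'\|_2<\varsigma\eps/\sqrt{2\ln(1.25/\delta)}$ then $\mathcal N(u,\varsigma^2I)\approx_{\eps,\delta}\mathcal N(u',\varsigma^2I)$.
\end{fact}

We use a Gaussian form of the standard fingerprinting argument \citep{BUV14,DSSUV15}. In the \emph{sign task}, rows and outputs lie in $\{\pm1\}^k$. Let $f$ be the average of the rows. An output $y$ is valid if $y_j=\sgn(f_j)$ whenever $|f_j|>0.1$. In the \emph{Gaussian model}, $\theta,g_1,\dots,g_m$ are independent $\mathcal N(0,I_k)$ vectors, $x_i=\theta+g_i$, and the rows are $\sgn(x_i)$. We write $D_\theta$ for the distribution of a row given $\theta$.

\begin{lemma}\label{lem:fp}
In the Gaussian model, with $m$ larger than an absolute constant:
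\begin{enumerate}
\item If $y$ is computed from the rows and independent coins, then
\[
\Pr\Big[y\text{ is valid and }\big\langle y,\textstyle\sum_ig_i\big\rangle<k/4\Big]\le50/k+e^{-k/(50m)}.
\]
\item Let $\LLL_1,\dots,\LLL_m$ be random lists of at most $s$ outputs each, where $\LLL_i$ is independent of $x_i$ given $x_{-i}$. Then $\bigcap_i\LLL_i$ contains a valid output with probability at most $50/k+ms\,e^{-k/(16m^2)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar x$ be the average of the $x_i$. Define $\psi_j=\sgn(f_j)\bar x_j$ if $|f_j|>0.1$, and $\psi_j=-|\bar x_j|$ otherwise. Every valid $y$ has $\langle y,\bar x\rangle\geq\sum_j\psi_j$. The $\psi_j$ are i.i.d.\ with second moment at most 2. As $m\to\infty$ we have $\bar x_j\to\theta_j$ and $f_j\to2\Phi(\theta_j)-1$ almost surely, where $\Phi$ is the normal distribution function. Hence
\[
\E\psi_j\to\E|\theta_j|-2\E\big[|\theta_j|\cdot\mathbf 1\{|2\Phi(\theta_j)-1|\le0.1\}\big]\geq0.79-2\cdot0.13\cdot0.1 .
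\]
So $\E\psi_j\geq0.7$ for large $m$. By Chebyshev's inequality, except with probability $50/k$,
\begin{equation}\label{eq:corr}
\text{every valid $y$ satisfies }\langle y,\bar x\rangle\geq k/2 .
\end{equation}

For Item 1, write $\theta=\frac m{m+1}\bar x+\zeta$, where $\zeta\sim\mathcal N(0,I/(m+1))$ is independent of $(x_1,\dots,x_m,y)$. Then $\sum_ig_i=\frac m{m+1}\bar x-m\zeta$. Under \eqref{eq:corr}, the first term has inner product at least $0.45k$ with a valid $y$. The variable $m\langle y,\zeta\rangle$ is a centered Gaussian of variance at most $mk$, so it exceeds $0.2k$ with probability at most $e^{-k/(50m)}$.

For Item 2, let $r_i=x_i-\frac1m\sum_{i'\ne i}x_{i'}$. Given $x_{-i}$ and $\LLL_i$, this vector is distributed as $\mathcal N(0,(1+\frac1m)I)$. Also $\sum_ir_i=\bar x$. So under \eqref{eq:corr}, every valid $y$ has $\langle y,r_i\rangle\geq k/(2m)$ for some $i$. For a given $i$ and a given member of $\LLL_i$, this has probability at most $e^{-k/(16m^2)}$. A union bound completes the proof.
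\end{proof}

\section{Two ways to be safe}

The first way is to reveal nothing beyond the population.

\begin{lemma}\label{lem:pg}
Suppose that for every $D$ in the support of an i.i.d.\ prior there is a distribution $\Sim_D$ such that $(S,\MMM(S))\approx_{\eps,\delta}(S,y')$, where $S\leftarrow D^n$ and $y'\leftarrow\Sim_D$ are independent. Then $\MMM$ is $(2\eps,(1+e^\eps)\delta,\xi)$-safe.
\end{lemma}

\begin{proof}
Let $z'\leftarrow\AAA(y',K)$. Given $(D,K,y')$, the datasets $S$ and $T$ have the same distribution. Given $D$, the pair $(K,T)$ is a randomized function of $S$. Using the assumption once in each direction,
\[
\Pr[z\in S]\le e^\eps\Pr[z'\in S]+\delta=e^\eps\Pr[z'\in T]+\delta\le e^{2\eps}\Pr[z\in T]+(1+e^\eps)\delta.\qedhere
\]
\end{proof}

The second way is to reveal few bits about each record. This is the argument that \citet{KMNS25} use for the Tardos prior; see also \citet{BCH22}.

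\begin{lemma}\label{lem:leak}
Let the prior have min-entropy at least $H$, and write $S=(v_1,\dots,v_n)$. Suppose that there are distributions (or densities) $Q(\cdot|\hat S)$ such that, except with probability $\delta$, the release $y$ satisfies $\MMM(y|S)\le2^\ell Q(y|S_{-i})$ for all $i$. Then $\MMM$ is $(0,\delta+n2^{\ell-\xi H},\xi)$-safe. The assumption holds with $\delta=0$ if $\MMM$ has record leakage at most $\ell$.
\end{lemma}

\begin{proof}
We always have $h(z|\hat S)\geq H$. So a win implies, for some $i$, that $z=v_i$ and $h(z|K,S_{-i})\geq\xi H$. Fix $i$. If $y$ were drawn from $Q(\cdot|S_{-i})$, then $z$ would be independent of $v_i$ given $(K,S_{-i})$, and this event would have probability at most $2^{-\xi H}$. Where the assumed inequality holds, drawing $y$ from $\MMM(S)$ increases probabilities by a factor of at most $2^\ell$. Now sum over $i$. For the last assertion, take $Q(y|\hat S)$ proportional to $\max_x\MMM(y|\hat S+x)$.
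\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marg}, Items 1 and 3]
Release the average plus $\mathcal N(0,\varsigma^2I)$ noise, where $\varsigma=1/(100\sqrt{2\ln(20d)})$. By a union bound, this solves the marginals problem.

For Item 1, let $\Sim_D$ add the same noise to the mean of $D$. Put $\delta'=\delta/6$ and $\eps'=\min\{\eps,1\}/2$. By Hoeffding's inequality, except with probability $\delta'$, the two means are within Euclidean distance $\sqrt{d\ln(2d/\delta')/(2n)}$. For $n\geq Cd\log^3(d/\delta)$, Fact~\ref{fact:gauss} gives the assumption of Lemma~\ref{lem:pg} with parameters $(\eps',2\delta')$, which suffices.

For Item 3, let $Q$ run the mechanism with zeros in place of the missing record. The variable $\ln(\MMM(y|S)/Q(y|S_{-i}))$ is distributed as $\mathcal N(\kappa/2,\kappa)$ given $S$, for some $\kappa\le d/(n\varsigma)^2$. Put $\ell=\xi H/2$. Our bound on $n$ gives $\kappa\le\ell/10$, so this variable exceeds $\ell\ln2$ with probability at most $2^{-\ell}$. By Lemma~\ref{lem:leak}, a win has probability at most $2n2^{-\xi H/2}\le\delta$.
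\end{proof}

\section{Low entropy: safety is replicability}

\subsection{The lineup attack}

For $\tau\in(0,1/2]$, let $H_\tau=\lfloor\frac1\xi\log\frac n{16\tau}\rfloor-1$. Given a distribution $\pi$ over distributions on $X$, define $\Prior_{\pi,\tau}$ as follows. Draw $D_0\leftarrow\pi$. A record is $(x,\sigma)$, where $x=\bot$ with probability $1/2$, otherwise $x\leftarrow D_0$, and $\sigma$ is an independent uniform string of $H_\tau$ bits. This prior has min-entropy $H_\tau+1$.

Fix a mechanism $\MMM$ with finitely many outputs. Let $P(y|R)$ be the distribution of $\MMM(S)$ given the non-blank part $R$ of $S$. It does not depend on the population. In the \emph{lineup experiment}, we draw $D$ from the prior and $S_1,\dots,S_W\leftarrow D^n$ independently, with non-blank parts $R_1,\dots,R_W$. We draw a uniform $w^*\in[W]$ and $y\leftarrow\MMM(S_{w^*})$, and let $\hat w$ be the first index maximizing $P(y|R_w)$.

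\begin{lemma}\label{lem:lineup}
Fix $\eps,\xi,W$. If $\MMM$ is $(\eps,\delta,\xi)$-safe under $\Prior_{\pi,\tau}$, then
$\Pr[\hat w=w^*]\le e^\eps/W+\delta/\tau+o(1)$.
The $o(1)$ term vanishes as $n\to\infty$, uniformly in $\pi$, $\tau$ and $\MMM$.
\end{lemma}

\begin{proof}
Let $Z=2^{H_\tau}$ be the number of possible blanks. Since $Z\geq\frac14(\frac n{16\tau})^{1/\xi}$ and $\xi<1$, we have $n/(\tau Z)=o(1)$.

The function $\SideInfo$ draws $w^*$, sets $S_{w^*}=S$, and draws the other datasets. For every $w$ it tosses a coin that shows heads with probability $\tau$. On heads, the tip $z_w$ is a uniformly chosen blank of $S_w$. On tails, or if $S_w$ has no blanks, the tip is uniform among all $Z$ blanks. The side-information is $K=(R_w,z_w)_{w\in[W]}$, and the attacker outputs $z=z_{\hat w}$.

\emph{Surprisal.} Suppose that $S$ has $b\geq n/4$ blanks and that $z$ is one of them. Let $\hat S=S\setminus\{z\}$, and let $R$ be its non-blank part. Then $h(z|\hat S)=H_\tau+1$. For a blank $z'$, the dataset $\hat S+z'$ produces the tip $z_w$ with probability
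\[
q_w+\frac\tau b\mathbf 1\{z'=z_w\},\qquad\text{where}\quad q_w=\frac{1-\tau}Z+\frac\tau b\cdot(\text{multiplicity of $z_w$ in $\hat S$}).
\]
Given $R_w$, the tip $z_w$ is uniform. Hence, over blanks $z'$, the weight $\omega(z')$ in \eqref{eq:bayes} is proportional to the sum of these probabilities over all $w$ with $R_w=R$. Keeping only blanks in the denominator of \eqref{eq:bayes}, we get for large $n$
\[
2^{-h(z|K,\hat S)}\le\max_w\frac{q_w+\tau/b}{Zq_w}\le\frac1Z+\frac\tau{b(1-\tau)}\le\frac{16\tau}n\le2^{-\xi(H_\tau+1)}.
\]
So the attacker wins whenever $\hat w=w^*$, $b\geq n/4$, and the coin of $w^*$ shows heads. The coin is independent of the first two events. Thus a win has probability at least $\tau(\Pr[\hat w=w^*]-e^{-n/8})$.

\emph{Baseline.} The index $w^*$ and the coins are independent of $(D,K)$. So $T$ can be generated as follows: pick a fresh uniform index $w'$, complete $R_{w'}$ with fresh uniform blanks, and with probability $\tau$ replace one of these blanks (if any) by $z_{w'}$. The tips are independent and uniform, so $z_{w'}$ equals another tip with probability at most $W/Z$. Hence
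\[
\Pr[z\in T]\le\tau\Big(\frac1W+\frac WZ\Big)+\frac nZ .
\]
Substituting both bounds into Definition~\ref{def:safe} and dividing by $\tau$ proves the lemma.
\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
For Item 1, run the algorithm on $m$ random non-blank records. They exist except with probability $e^{-n/8}$. The outputs on two independent datasets can then be coupled so that they differ with probability at most $\rho+2e^{-n/8}$. Apply Lemma~\ref{lem:pg} with $\eps=0$, where $\Sim_D$ runs the mechanism on a fresh dataset.

For Item 2, fix a finitely supported $\pi$ and take the mechanism for $\Prior_{\pi,1/2}$. With $W=2$ we have $\Pr[\hat w=w^*]=\frac12+\frac12\E\TV(P(\cdot|R_1),P(\cdot|R_2))$. By Lemma~\ref{lem:lineup}, this expected distance is at most $\rho_0=e^\eps-1+4\delta+o(1)$, where we take the $o(1)$ term to be positive.

Let $\BBB$ take $n$ samples from $X$, blank each with probability $1/2$, add salts, and run the mechanism. Write $\mathrm{fail}(\BBB,D_0)$ for its failure probability, and $\mathrm{tv}(\BBB,D_0)$ for the expected distance between its output distributions on two independent samples. By convexity of $\TV$,
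\[
\E_{D_0\leftarrow\pi}\big[\mathrm{fail}(\BBB,D_0)/\beta+\mathrm{tv}(\BBB,D_0)/\rho_0\big]\le2 .
\]
The expression in brackets is convex and continuous in $\BBB$, and $\pi$ was arbitrary. By Fact~\ref{fact:minimax}, a single $\BBB$ makes it at most 2 for every $D_0$. Implementing this $\BBB$ by Fact~\ref{fact:corr} makes it $4\rho_0$-replicable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marg}, Item 2]
Let $k=\lfloor d/4\rfloor$, let $\pi$ be the distribution of $D_\theta$, and let $\tau=10\delta$. The assumptions give $H\le H_\tau+1$ and $H_\tau\le d/2$. Encode a record $(x,\sigma)$ in $d$ bits: the $2k$ indicators of $x_j=1$ and of $x_j=-1$ (all zero for a blank), then $\sigma$, then zeros.

Suppose that a safe mechanism solves the marginals problem. Let $y_j$ be the sign of the difference between its two estimates for coordinate $j$. If at least $n/4$ records are non-blank, then $y$ is valid for the sign task with probability at least $0.9$. For $W=\lceil10e^\eps\rceil$, Lemma~\ref{lem:lineup} gives $\Pr[\hat w=w^*]\le0.2+o(1)$.

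Now condition on $y$, on $\theta$, on all the $R_w$, and on the Gaussian vectors behind their rows. The posterior probability of $w^*=w$ is still proportional to $P(y|R_w)$. So $\hat w$ is at least as good as any rule that uses this information. One such rule picks an index $w$ with $\langle y,G_w\rangle\geq k/4$, where $G_w$ is the sum of the vectors $g_i$ behind $R_w$. By Lemma~\ref{lem:fp}, the index $w^*$ qualifies with probability at least $0.9-e^{-n/8}-50/k-e^{-k/(50n)}$. For $w\ne w^*$, the vector $G_w$ is independent of $y$, so $w$ qualifies with probability at most $e^{-k/(32n)}$. For $C\le n\le cd$ we get $\Pr[\hat w=w^*]\geq0.8$, a contradiction.
\end{proof}

\section{High entropy: locked priors}

Fix a sample task $\TTT$ on $m\geq3$ rows, and let $N=m^2$. A \emph{table} $C=(C_a)_{a\in[N]}$ has one \emph{entry} in each \emph{slot} $a$. An entry consists of a row and a tag, both from finite sets.

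\begin{definition}
A distribution $\mu$ over tables is \emph{flat} if there is $p_0\le1$ such that, for every set $I$ of $m-1$ slots, $C_I$ takes at most $15/p_0$ values, each with probability at most $p_0$.
\end{definition}

\begin{definition}
Let $A$ be a set of $m$ slots. An \emph{$s$-list system on $A$} assigns a list $\LLL(a,F)$ of at most $s$ outputs to every $a\in A$ and every possible value $F$ of $C_{A\setminus\{a\}}$. It \emph{covers} a table $C$ if $\bigcap_{a\in A}\LLL(a,C_{A\setminus\{a\}})$ contains an output that is valid for the rows of $C_A$.
\end{definition}

\subsection{The reduction}

\begin{lemma}\label{lem:lock}
Let $\mu$ be flat, let $\pi$ be a distribution over distributions on rows, and let $\delta\le1/(1000m^{3/2})$. There are an integer $s$, with $\log(s+1)$ bounded by \eqref{eq:budget}, and an i.i.d.\ prior of min-entropy at least $H$ with the following property. If the doubled task has an $(\eps,\delta,\xi)$-safe mechanism under this prior, then either
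\begin{enumerate}
\item some mechanism $\BBB$ satisfies $\E_{D_0\leftarrow\pi}\gen(\BBB,D_0)\geq0.4$; or
\item some $s$-list system covers $C\leftarrow\mu$ with probability at least $0.4$.
\end{enumerate}
A record consists of a type, a salt of $H+O(\eps+\log m)$ bits, and either a slot and an entry (type 1) or a row (type 2).
\end{lemma}

\paragraph{Parameters.} Let $W=\lceil8e^\eps\rceil$, so that $W/\Lambda\le1/8$. Let the salt length be $H'=\lceil\max\{H,\log(100mW^2)\}\rceil$. For a positive integer $V$, put
\[
B=100mV,\qquad s=500mB,\qquad L=\lceil2\cdot10^5\,sm\ln(|Y|+1)\rceil .
\]
Choose the least $V$ such that
\begin{equation}\label{eq:V}
V\geq\big(2N\cdot2^{H'}\cdot300mL\big)^\xi .
\end{equation}
Since $L=O(Vm^3\log(|Y|+1))$ and $\xi<1$, such a $V$ exists and $\log(s+1)$ is bounded by \eqref{eq:budget}.

\paragraph{The lock.} Draw $M=\lceil L/p_0\rceil$ independent tables $C^1,\dots,C^M$ from $\mu$. Let $J\in[M]$ be uniform, and let $A$ be an independent uniform set of $m$ slots. Call $a\in A$ \emph{crowded} if more than $300mL$ indices $j$ have $C^j_{A\setminus\{a\}}=C^J_{A\setminus\{a\}}$. Let $\mathrm{dev}(A)$ be the maximum, over $s$-list systems on $A$, of the fraction of the $M$ tables that are covered minus the probability of covering under $\mu$.

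\begin{claim}\label{claim:lock}
The tables can be fixed so that $\Pr[\text{some }a\in A\text{ is crowded}]+\E_A\mathrm{dev}(A)\le0.02$.
\end{claim}

\begin{proof}
We bound the expectation over the tables. For each $a$, the expected number of agreeing indices is at most $1+Mp_0\le3L$. By Markov's inequality and a union bound, the first term is at most $0.01$.

For the second term we use an Occam argument \citep{BEHW87}. By flatness there are at most $(|Y|+1)^{15sm/p_0}$ list systems on $A$. The expected maximum of $t$ centered averages of $M$ independent bits is at most $\sqrt{\ln t/(2M)}$. Hence the second term is at most $\sqrt{15sm\ln(|Y|+1)/(2L)}\le0.01$.
\end{proof}

\paragraph{The prior.} Fix these tables. Draw $J\in[M]$ uniformly and $D_0\leftarrow\pi$ independently. With probability $1/2$ a record is $(1,a,C^J_a,\sigma)$ for a uniform slot $a$. Otherwise it is $(2,u,\sigma)$ for $u\leftarrow D_0$. The salt $\sigma$ is uniform and independent, so the min-entropy is at least $H$.

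A dataset of $2m$ records is \emph{regular} if exactly $m$ records have type 1 and their slots are distinct. This event is independent of $(J,D_0)$ and has probability $q\geq\frac1{2\sqrt m}\cdot\frac12$. Below, probabilities are conditioned on regularity, except in the computation of surprisals. A regular dataset consists of $\Gamma=(A,C^J_A)$, the multiset $U\leftarrow D_0^m$ of type-2 rows, and the salts. Write $\Gamma_{-a}$ for $\Gamma$ with the entry in slot $a$ erased.

Fix a safe mechanism, with output $y=(y_1,y_2)$, and write $P(\cdot|\cdot)$ for the conditional distributions of this output. Define the events
\begin{align*}
E_a&:\quad a\text{ is not crowded, and }P(y_1|\Gamma)>B\cdot P(y_1|\Gamma_{-a}),\\
E_*&:\quad P(y|\Gamma,U)>\Lambda\cdot P(y|\Gamma,D_0).
\end{align*}
The first says that the release exposes the entry in slot $a$. The second says that it identifies the type-2 sample. A safe mechanism rarely does both.

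\begin{claim}\label{claim:attack}
$\Pr[E_*\text{ and }E_a\text{ for some }a\in A]\le0.01$.
\end{claim}

We derive the lemma from this claim here, and prove the claim in Section~\ref{sec:attack}.

\begin{proof}[Proof of Lemma~\ref{lem:lock}]
Suppose first that $\Pr[y_2\text{ is valid and not }E_*]\geq0.4$. On input $U$, let $\BBB$ draw $\Gamma$ and the salts, run the mechanism, and output $y_2$. A sum of minima is at most the minimum of the sums, so
\[
0.4\le\E_{D_0,U}\ \E_\Gamma\sum_{y:\,y_2\in\TTT(U)}\min\{P(y|\Gamma,U),\Lambda P(y|\Gamma,D_0)\}\le\E_{D_0}\gen(\BBB,D_0).
\]
This is the first alternative.

Suppose now that this probability is below $0.4$. Let $\gamma(A)$ be the probability, given $A$, that $y_1$ is valid and $P(y_1|\Gamma)\le B\cdot P(y_1|\Gamma_{-a})$ for all $a\in A$. By accuracy and Claim~\ref{claim:attack},
\begin{equation}\label{eq:gamma}
\E_A\gamma(A)\geq0.9-0.4-0.01-\Pr[\text{some }a\in A\text{ is crowded}].
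\end{equation}

Fix $A$. We turn the likelihood bounds into lists using exponential clocks, as in \citet{LE18}. Draw independent rate-one exponentials $(t_o)_{o\in Y}$, and let
\[
\LLL(a,C^J_{A\setminus\{a\}})=\{o\in Y:\ t_o\le5B\cdot P(o|\Gamma_{-a})\}.
\]
Lists for values that occur in none of the $M$ tables are empty. Given $\Gamma$, the minimizer of $t_o/P(o|\Gamma)$ is distributed as $y_1$. The minimum is a rate-one exponential, so it exceeds 5 with probability $e^{-5}<0.01$. Hence, with probability at least $\gamma(A)-0.01$, the minimizer is valid and lies in all $m$ lists of $C^J$.

Each list has expected size at most $5B$. Emptying every list of size above $s$ therefore affects $C^J$ with probability at most $5Bm/s=0.01$. Fixing the clocks, we obtain an $s$-list system that covers a fraction $\gamma(A)-0.02$ of the $M$ tables. It covers $C\leftarrow\mu$ with probability at least $\gamma(A)-0.02-\mathrm{dev}(A)$. By \eqref{eq:gamma} and Claim~\ref{claim:lock}, this is at least $0.45$ on average over $A$.
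\end{proof}

\subsection{Extracting a locked record}\label{sec:attack}

\begin{proof}[Proof of Claim~\ref{claim:attack}]
Suppose that the claim fails. Then for a uniform $a\in A$, the probability $p=\Pr[E_a\text{ and }E_*]$ is at least $1/(100m)$. We construct an attack that contradicts safety.

\emph{Side-information.} If $S$ is not regular, then $K=\bot$. Otherwise choose $a\in A$ uniformly. The target is the record $(1,a,C^J_a,\sigma)$ of $S$. Let $\nu$ be the distribution of $C^J_a$ given $\Gamma_{-a}$. Then $K$ consists of $D_0$, $a$, $\Gamma_{-a}$, and two lineups:
\begin{itemize}
\item \emph{Candidates} $c_1,\dots,c_V$. The true entry $C^J_a$ is in a uniform position, and the others are independent decoys from $\nu$.
\item \emph{Worlds} $(U_1,\sigma_1),\dots,(U_W,\sigma_W)$. The true pair $(U,\sigma)$ is in a uniform position. The others are independent decoys, with rows from $D_0^m$ and uniform salts.
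\end{itemize}

\emph{Attacker.} A candidate \emph{passes} if $E_a$ holds when it is substituted for the entry in slot $a$. If exactly one candidate $c_j$ passes, the attacker uses it to complete $\Gamma_{-a}$. A world \emph{passes} if $E_*$ holds for this completion and for $U_w$. If exactly one world $w$ passes, the attacker outputs $z=(1,a,c_j,\sigma_w)$. In all other cases it abstains, by returning a string that is not a record.

\emph{Success.} Condition on everything except the decoys. We have
\[
\E_{c\leftarrow\nu}P(y_1|\Gamma_{-a},c)=P(y_1|\Gamma_{-a})\qquad\text{and}\qquad\E_{U'\leftarrow D_0^m}P(y|\Gamma,U')=P(y|\Gamma,D_0).
\]
By Markov's inequality, a decoy candidate passes with probability at most $1/B$. Likewise, a decoy world passes for the true $\Gamma$ with probability at most $1/\Lambda$. So with probability at least $p(1-V/B-W/\Lambda)\geq0.86p$, only the true candidate and the true world pass, and $z$ is the target.

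We check that this is a win. Let $\hat S=S\setminus\{z\}$. Since $a$ is not crowded, $\nu(C^J_a)\geq1/(300mL)$. The type-2 records are independent of $J$, so
\[
2^{-h(z|\hat S)}=\frac{\nu(C^J_a)}{2N\cdot2^{H'}}\geq\frac1{2N\cdot2^{H'}\cdot300mL}.
\]
Given $K$ as well, the missing record must have the form $(1,a,c,\sigma')$. Its weight in \eqref{eq:bayes} is the product of a factor that does not involve $c$ and the factor
\[
\nu(c)\cdot\frac1V\sum_{j:\,c_j=c}\ \prod_{j'\ne j}\nu(c_{j'})=\frac{|\{j:c_j=c\}|}V\prod_{j}\nu(c_j).
\]
No decoy passed, so the true entry appears exactly once among the candidates. Therefore $h(z|K,\hat S)\geq\log V$, which is at least $\xi\cdot h(z|\hat S)$ by \eqref{eq:V}.

\emph{Baseline.} For one decoy world with rows $U'$, the probability that $E_a$ holds and $U'$ passes for the true $\Gamma$ is
\[
\E_{\Gamma,a,D_0,U'}\sum_yP(y|\Gamma,D_0)\cdot\mathbf 1\{E_a\}\cdot\mathbf 1\{P(y|\Gamma,U')>\Lambda P(y|\Gamma,D_0)\}\le\frac p\Lambda .
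\]
The inequality follows by replacing $P(y|\Gamma,D_0)$ in the first factor with $P(y|\Gamma,U')/\Lambda$. If the attacker does not abstain, then either a decoy candidate passes, or $E_a$ holds and some world passes for the true $\Gamma$. This has probability at most $V/B+p+Wp/\Lambda\le2.125p$.

Given the population and $K$, the dataset $T$ is regular, and its record in slot $a$ has salt $\sigma_{w'}$ for a fresh uniform $w'\in[W]$. This salt equals that of another world with probability at most $W2^{-H'}\le p/W$. Hence
\[
e^\eps\Pr[z\in T]\le e^\eps\cdot3.125p/W\le0.4p .
\]

The attacker abstains on irregular datasets. Removing the conditioning, the probability of a win exceeds $e^\eps$ times the baseline by at least $0.46\,qp>1/(1000m^{3/2})\geq\delta$. This contradicts safety.
\end{proof}

\subsection{Flattening by secret sharing}

Natural distributions over tables are far from flat. We flatten them by giving more possible tags to more likely rows.

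Fix $2\le r\le m-1$ and a function $t$ from $r$-tuples of values to $\{1,\dots,Q\}$. Suppose that slot $a$ holds the value $x_a$. For each set $G$ of $r$ slots, independently draw a secret uniformly from $\{0,\dots,t(x_G)-1\}$. Split it into $r$ uniformly random shares that sum to it modulo $Q$, and put one share in the tag of each slot in $G$.

Any $r-1$ shares of a secret are uniform. So, given all the values, the shares in a set $I$ of slots have a distribution that depends only on $x_I$. For $|I|=m-1$, they are uniform on a set of size $Q^{e_0}\prod_{G\subseteq I}t(x_G)$, where $e_0$ depends only on $m$ and $r$. Thus each possible tagged version of $x_I$ has probability
\begin{equation}\label{eq:tag}
\frac{\Pr[x_I]}{Q^{e_0}\prod_{G\subseteq I,\,|G|=r}t(x_G)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $s$ be as in Lemma~\ref{lem:lock}; it does not depend on $\mu$ or $\pi$. Allow mechanisms an additional invalid output $\bot$. Those with record leakage at most $\log(s+1)$ form a compact convex set, and $\gen(\BBB,D)$ is continuous and concave in $\BBB$. Suppose that both conclusions fail. Fact~\ref{fact:minimax} then gives two finitely supported distributions over populations. Under the first, $\pi$, every mechanism has average $\gen$ below $0.4$. Under the second, $\pi'$, every mechanism with record leakage at most $\log(s+1)$ has average success probability below $0.4$.

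To define $\mu$, draw a population from $\pi'$ and fill the slots with independent rows from it. Let $p_{\min}$ be the least positive probability of a tuple $x_I$ with $|I|=m-1$. Tag the table using $r=m-1$ and $t(x_I)=\max\{1,\lceil\Pr[x_I]/p_{\min}\rceil\}$. All positive probabilities \eqref{eq:tag} are within a factor 2 of each other, so $\mu$ is flat. By Lemma~\ref{lem:lock} and the choice of $\pi$, an $s$-list system on some set $A$ covers $\mu$ with probability at least $0.4$.

Let $\BBB$ place its $m$ rows in the slots of $A$ in random order and generate their tags. It outputs a valid member of the intersection of the $m$ lists, or $\bot$ if there is none. Its average success probability under $\pi'$ is at least $0.4$. For $y\ne\bot$, the probability $\BBB(y|\hat U+x)$ is at most the probability that $y$ belongs to the list for the slot of $x$. That list is determined by the other tagged rows, so its distribution does not depend on $x$. Hence $\sum_y\max_x\BBB(y|\hat U+x)\le s+1$, contradicting the choice of $\pi'$.
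\end{proof}

\subsection{Short tags for marginals}

In the Gaussian model, the log-likelihood is a sum over \emph{pairs} of rows. This lets us take $r=2$ and fit the tags inside the $d$ attributes.

\begin{proof}[Proof of Theorem~\ref{thm:marg}, Item 4]
Let $m=n/2$ and $k=\lfloor c_0d/\log d\rfloor$, for a small absolute constant $c_0$. By taking $c$ small and $C$ large, we may assume that $m$ is large and that
\begin{equation}\label{eq:k}
k\geq C_1m^2(H+\log d)
\end{equation}
for a constant $C_1=C_1(\eps,\xi)$ as large as we wish. In particular $N\le k$, and $\delta\le n^{-2}\le1/(1000m^{3/2})$. We apply Lemma~\ref{lem:lock} to the sign task, with $\pi$ the distribution of $D_\theta$.

\emph{A flat distribution.} Draw $x_1,\dots,x_N$ from the Gaussian model. The joint density of $m-1$ of these vectors is proportional to
\[
\exp\Big(-\tfrac12\sum_a\|x_a\|^2+\tfrac1{2m}\Big\|\sum_ax_a\Big\|^2\Big)=\exp\Big(-\tfrac12\sum_{a<b}\phi(x_a,x_b)\Big),
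\]
where
\[
\phi(x,x')=\frac{m-1}{m(m-2)}\big(\|x\|^2+\|x'\|^2\big)-\frac2m\langle x,x'\rangle .
\]
Let $\tilde x_a$ be $x_a$ rounded down to multiples of $k^{-3}$. Let $\phi_0=\E\phi(x_1,x_2)$ and $\Delta=C_2\sqrt{k\log k}/m$, for a large absolute constant $C_2$. Call a collection of rounded vectors \emph{good} if all coordinates lie in $[-k,k]$ and all pairs satisfy $|\phi(\tilde x_a,\tilde x_b)-\phi_0|\le\Delta$.

Each $\phi(x_a,x_b)$ is a sum of $k$ independent terms of sub-exponential norm $O(1/m)$. Within the stated range of coordinates, rounding changes it by $O(1/k)$. By Bernstein's inequality and a union bound, all $N$ vectors together are good with probability at least $0.99$.

Tag the rounded vectors using $r=2$, $Q=\lceil m^2e^\Delta\rceil$, and
\[
t(\tilde x,\tilde x')=\big\lceil m^2\exp\big((\phi_0+\Delta-\phi(\tilde x,\tilde x'))/2\big)\big\rceil
\]
for good pairs. For other pairs let $t=1$. The entry in slot $a$ has row $\sgn(x_a)$, and its tag consists of $\tilde x_a$ and its shares. Let $\mu$ be the distribution of this table conditioned on being good.

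Consider a good tuple $\tilde x_I$ with $|I|=m-1$. On its rounding cell, every partial derivative of the log-density is at most $2(k+1)$ in absolute value. So the log-density varies there by at most $2(k+1)\cdot mk\cdot k^{-3}\le1$. The ceilings increase the product of the values of $t$ by a factor of at most $(1+m^{-2})^{m^2/2}\le2$. Hence there is a number $b_0$ such that \eqref{eq:tag} lies in $[b_0,2e^2b_0]$ for all good tuples. There are thus at most $1/b_0$ good tagged tuples, and each has probability at most $2e^2b_0/0.99\le15b_0$ under $\mu$. So $\mu$ is flat, with $p_0=\min\{1,15b_0\}$.

\emph{Encoding.} An entry takes
\[
O(k\log k+N\log Q)=O\big(k\log k+m^2\log m+m\sqrt{k\log k}\big)=O(k\log k)
\]
bits. By \eqref{eq:k}, the slot and the salt take $O(k)$ bits. Append $4k$ attributes, indicating for each type, coordinate and sign whether the record has that type and its row has that sign in that coordinate. For small $c_0$, a record fits in $d$ bits. A solution of the marginals problem then solves the doubled sign task, by comparing the two estimates for each type and coordinate.

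\emph{Neither alternative holds.} Here $|Y|=2^k$, so $\log s=O(H+\log d)$. For the first alternative, bound the minimum in $\gen$ by its first term when $\langle y,\sum_ig_i\rangle<k/4$, and by its second term otherwise. An output drawn from $\BBB(\cdot|D_\theta)$ is independent of the $g_i$. So Item~1 of Lemma~\ref{lem:fp} gives
\[
\E_\theta\gen(\BBB,D_\theta)\le50/k+e^{-k/(50m)}+\Lambda e^{-k/(32m)}.
\]
For the second alternative, consider the table before conditioning, with empty lists on values that are impossible under $\mu$. For $a\in A$, the entries $C_{A\setminus\{a\}}$ are independent of $x_a$ given $x_{A\setminus\{a\}}$. So by Item~2 of Lemma~\ref{lem:fp}, an $s$-list system covers $\mu$ with probability at most
\[
\big(50/k+ms\,e^{-k/(16m^2)}\big)/0.99 .
\]
By \eqref{eq:k}, both bounds are below $0.4$. Hence no mechanism that solves the marginals problem is safe under the prior of Lemma~\ref{lem:lock}.
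\end{proof}

\end{document}
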